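# A Short Proof of the Error Bounds for the Multivariate Square-Root Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multivariate square-root lasso fits a multivariate response regression using the nuclear norm as its loss. Molstad (2022) bounded its estimation error for every decomposable penalty and showed that it can be tuned without knowing the error covariance. We derive both of his theorems from the usual basic inequality and one elementary inequality for the polar decomposition. The error bounds require no derivatives, second-order expansion or localization, and the asymptotic theorem becomes a deterministic finite-sample statement. We also observe that the curvature assumptions of the original theorems cannot hold as written. Our proofs do not exploit this. For the lasso, group lasso and nuclear norm penalties, they give the intended rates under the ordinary restricted eigenvalue condition.

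**Keywords:** pivotal estimation, multivariate response linear regression, polar decomposition, restricted eigenvalue

## 1. Introduction

When $q$ responses are regressed on the same $p$ predictors, the errors of different responses are often correlated. For $n$ subjects, write the model as
$$Y=X\beta_*+E,$$
where $X\in\mathbb R^{n\times p}$ is nonrandom, $\beta_*\in\mathbb R^{p\times q}$ is unknown, and the rows of $E$ have mean zero and unknown covariance $\Sigma_*$. Given a norm $g$ and $\lambda>0$, the *multivariate square-root lasso* $\hat\beta$ is any minimizer of
$$L(\beta)=\frac1{\sqrt n}\|Y-X\beta\|_*+\lambda g(\beta).$$
It was introduced by van de Geer and Stucky (2016) and extends the square-root lasso of Belloni et al. (2011). The penalties of most interest are the lasso $\sum_{j,k}|\beta_{j,k}|$, the group lasso $\sum_j\|\beta_{j,\cdot}\|_2$, and the nuclear norm $\|\beta\|_*$.

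Molstad (2022) proved two theorems about $\hat\beta$. His Theorem 3 bounds $\|\hat\beta-\beta_*\|_F$ in terms of a curvature constant of the loss, on an event whose probability does not depend on $\Sigma_*$. His Theorem 5, the harder result, replaces this random constant by a quantity determined by the design when the errors are normal.

His proofs use the subdifferential of the nuclear norm, the cone and localization lemmas of Negahban et al. (2012), and a second-order expansion of the nuclear norm due to Dubois et al. (2019). The last step is delicate. The expansion is stated at a fixed matrix, but it is applied at $E$, whose entries and dimensions change with $n$.

In this article we replace the expansion by an inequality that holds for all matrices and has no remainder (Lemma 1). It can be applied directly to the residual matrix $Y-X\hat\beta$, whatever its rank. Both theorems then follow in a few lines, for every decomposable norm and with the original constants (Theorems 2 and 4). Appendix A contains the entire argument. It takes for granted only the singular value decomposition, norm duality and, for pivotality, the Haar measure on the orthogonal group. Appendix B treats explicit tuning parameters and the restricted eigenvalue condition, and is not needed for the two theorems.

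We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, and $\|A\|_F$, $\|A\|$, $\|A\|_*$ for the Frobenius, spectral and nuclear norms. The dual norm of $g$ is $\tilde g$, and $A_{\mathcal N}$ is the orthogonal projection of $A$ onto a subspace $\mathcal N$. Let $V_q(n)=\{S\in\mathbb R^{n\times q}:S^\top S=I_q\}$. As in Molstad's theory, $n\ge q$ throughout.

## 2. The Nuclear Norm of Residuals

### 2.1 A Curvature Inequality

A thin singular value decomposition $A=U\Lambda V^\top$ of any $A\in\mathbb R^{n\times q}$ gives a *polar decomposition* $A=QH$. Here $Q=UV^\top\in V_q(n)$, and $H=V\Lambda V^\top$ is positive semidefinite with $\|H\|=\|A\|$ and $\operatorname{tr}H=\|A\|_*$.

For $S\in V_q(n)$, let $P_S$ be the orthogonal projection of $\mathbb R^{n\times q}$ whose kernel is $\{SK:K=K^\top\}$. The map $K\mapsto SK$ is an isometry, so with $M=S^\top A$ we have $P_SA=A-S(M+M^\top)/2$ and
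$$\|P_SA\|_F^2=\|A\|_F^2-\tfrac14\|M+M^\top\|_F^2=\|(I_n-SS^\top)A\|_F^2+\tfrac14\|M-M^\top\|_F^2.\tag{1}$$

The nuclear norm equals the linear function $\langle S,\cdot\rangle$ on matrices with polar factor $S$. The following lemma bounds the gap between the two everywhere else.

**Lemma 1.** *For all $S\in V_q(n)$ and $A\in\mathbb R^{n\times q}$,*
$$\|P_SA\|_F^2\le 2\|A\|\,\big(\|A\|_*-\langle S,A\rangle\big).$$

### 2.2 Relationship to Existing Results

Inequalities of this kind are known in optimization. Nghia (2024) gives the case $q=1$ in his Example 3.3, and a global quadratic growth inequality for the nuclear norm in his Lemma 4.2. For $A$ of full rank, Li (2026, Theorem 4.1(a)) bounds $\|(I_n-SS^\top)A\|_F^2$ by the right side of Lemma 1 times the condition number of $A$. The form above suits regression because it involves only the largest singular value of $A$ and retains the skew-symmetric term in (1). With that term, its left side is exactly the quadratic form in Molstad's design condition.

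Our other ingredients are standard. The basic inequality and cone argument follow Bickel et al. (2009) and Negahban et al. (2012), and also underlie Molstad's proof. Absorbing a term proportional to the prediction error when $\lambda$ is small follows Belloni et al. (2011). The uniform distribution of the polar factor of a left-spherical matrix is classical (Eaton, 1983, Chapter 7).

The other closely related analysis is that of Massias et al. (2020). They obtain sup-norm bounds for the group lasso penalty, assuming mutual incoherence and a residual matrix of full rank and bounded spectral norm. We make no assumption on the residuals.

## 3. Statistical Properties

### 3.1 Overview

Let $\mathcal M\subseteq\mathcal N\ne\{0\}$ be subspaces of $\mathbb R^{p\times q}$ with $\beta_*\in\mathcal M$. We assume throughout that $g$ is *decomposable*: $g(A+B)=g(A)+g(B)$ for $A\in\mathcal M$ and $B\in\mathcal N^\perp$. Fix $c>1$ and define
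$$\check c=\frac{c+1}{c-1},\qquad \Psi=\sup_{A\in\mathcal N\setminus\{0\}}\frac{g(A)}{\|A\|_F},\qquad \tau=\check c\,\Psi\lambda,$$
$$\mathcal C=\{\Delta\neq0: g(\Delta_{\mathcal N^\perp})\le\check c\,g(\Delta_{\mathcal N})\}.$$
The restricted eigenvalues $\kappa$ and $\bar\kappa$ are the infimum and supremum of $\|X\Delta\|_F^2/(n\|\Delta\|_F^2)$ over $\Delta\in\mathcal C$.

We keep Molstad's labels for the assumptions.

- **A1.** $E$ has rank $q$ almost surely.
- **A2.** $OE$ and $E$ have the same distribution for every orthogonal $O\in\mathbb R^{n\times n}$.

Under A1, let $S=E(E^\top E)^{-1/2}$ be the polar factor of $E$, which Molstad writes as $U_\epsilon V_\epsilon^\top$. Put
$$G=\frac{X^\top S}{\sqrt n},\qquad \sigma=\frac{\|E\|}{\sqrt n},\qquad \mathcal A_c=\{\lambda\ge c\,\tilde g(G)\},$$
$$D(\Delta)=\frac1{\sqrt n}\big\{\|E-X\Delta\|_*-\langle S,E-X\Delta\rangle\big\}.$$
Since $\|S\|=1$, we have $D\ge0$.

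### 3.2 Pivotal Estimation

Because $\|A\|_*=\sup_{\|Q\|\le1}\langle Q,A\rangle$, Molstad's curvature constant is
$$\phi=\inf_{\Delta\in\mathcal C}\frac{D(\Delta)}{\|\Delta\|_F^2}.$$

- **A3.** $\phi$ is almost surely bounded below by a positive constant.

**Theorem 2** (Molstad, 2022, Theorem 3). *Under A1, $\phi\|\hat\beta-\beta_*\|_F\le\tau$ on $\mathcal A_c$. Thus, under A1 and A3,*
$$\|\hat\beta-\beta_*\|_F\le\frac{\check c\,\Psi\lambda}{\phi}$$
*with probability at least $P(\mathcal A_c)$. Under A1 and A2, $S$ is uniform on $V_q(n)$, so the distribution of $X^\top S$ does not depend on $\Sigma_*$.*

For the three penalties of Section 1, take $\mathcal M$ and $\mathcal N$ to be the standard subspaces associated with $\beta_*$ (Negahban et al., 2012). The table lists the usual bounds on $\Psi$ and a threshold $\lambda_\alpha$ for each $\alpha\in(0,1]$.

| Penalty | Structure of $\beta_*$ | Bound on $\Psi$ | $\lambda_\alpha$ |
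|---|---|---|---|
| Lasso | $s$ nonzero entries | $\sqrt s$ | $\sqrt{2\log(2pq/\alpha)/n}$ |
| Group lasso | $m$ nonzero rows | $\sqrt m$ | $\sqrt{q/n}+\sqrt{2\log(p/\alpha)/n}$ |
| Nuclear norm | rank $r$ | $\sqrt{2r}$ | $(2\lVert X\rVert/n)\sqrt{2\log(9^{p+q}/\alpha)}$ |

The thresholds use the following normalization, which our theorems do not need.

- **C1.** Every column of $X$ has Euclidean norm $\sqrt n$.

**Corollary 3.** *Assume C1, A1 and A2, and let $g$ be one of these three penalties. If $\lambda\ge c\lambda_\alpha$, then $P(\mathcal A_c)\ge1-\alpha$. Hence $\phi\|\hat\beta-\beta_*\|_F\le\tau$ with probability at least $1-\alpha$.*

This contains Molstad's Corollary 4. In his notation, take $\alpha=q^{1-k}$, $p^{1-k}$ and $\{8/(7+k_1)\}^{p+q}$, respectively. In each case his tuning parameter is at least $c\lambda_\alpha$.

### 3.3 Asymptotics with Normal Errors

For $Q\in V_q(n)$, define
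$$\nu(Q)=\inf_{\Delta\in\mathcal C}\frac{\|P_Q(X\Delta)\|_F^2}{n\|\Delta\|_F^2},\qquad \nu=\inf_{Q\in V_q(n)}\nu(Q).$$
This $\nu$ is Molstad's design constant. To see this, write $Q=UV^\top$ with $V=(v_1,\dots,v_q)$ orthogonal, and extend the columns of $U$ to an orthonormal basis $u_1,\dots,u_n$. By (1),
$$4\|P_Q(X\Delta)\|_F^2=\sum_{i,j\le q}(u_j^\top X\Delta v_i-u_i^\top X\Delta v_j)^2+4\sum_{k>q}\sum_{j\le q}(u_k^\top X\Delta v_j)^2,$$
which is the expression he divides by $4n\|\Delta\|_F^2$. His remaining assumptions are as follows.

- **A4.** The rows of $E$ are independent ${\rm N}_q(0,\Sigma_*)$ vectors, and the eigenvalues of $\Sigma_*$ are bounded away from $0$ and $\infty$.
- **A5.** $\bar\kappa$ is bounded above and $\nu$ is bounded away from $0$.
- **A6.** $q/n\to t\in(0,1)$.

For fixed $d>1$, let $\mathcal B_d=\{\sigma\le(t+d)\|\Sigma_*\|^{1/2}\}$. This is the event used in Molstad's proof. His statement prints it as $\{\sigma^2\ge(t+d)\|\Sigma_*\|\}$, which we take to be a misprint. Reversing the printed inequality gives a subset of $\mathcal B_d$, so that reading is covered too.

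**Theorem 4.**

*(i) Assume A1. On the event $\mathcal A_c\cap\{4\tau\sqrt{\bar\kappa}<\nu(S)\}$,*
$$\|\hat\beta-\beta_*\|_F\le\frac{4\sigma\tau}{\nu(S)}.$$

*(ii) (Molstad, 2022, Theorem 5.) Assume A4–A6 and $\Psi\lambda\to0$. For all sufficiently large $n$,*
$$\|\hat\beta-\beta_*\|_F\le\frac{4(t+d)\,\check c\,\|\Sigma_*\|^{1/2}\,\Psi\lambda}{\nu}$$
*with probability at least $P(\mathcal A_c\cap\mathcal B_d)$.*

### 3.4 Bounds under a Restricted Eigenvalue Condition

The infima defining $\phi$ and $\nu$ range over sets that are too large. For $\rho>0$, let $\phi_\rho$ be defined like $\phi$, with the infimum restricted to $\|\Delta\|_F\le\rho$.

**Proposition 5.** *Assume A1.*

*(i) For every design, $\phi=\nu=0$.*

*(ii) We have $\phi_\rho\ge\nu(S)/\{2(\sigma+\rho\sqrt{\bar\kappa})\}$. On $\mathcal A_c\cap\{\tau<\rho\phi_\rho\}$, we have $\|\hat\beta-\beta_*\|_F\le\tau/\phi_\rho$.*

Read literally, then, A3 and A5 are never satisfied, and any bound that assumes them holds vacuously. None of our proofs uses this fact. Proposition 5(ii) and Theorem 4(i) are the corresponding bounds with the infima taken over appropriate sets. The next theorem shows that their hypotheses can be met, and that for the three standard penalties $\kappa$ is the only design constant needed.

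**Theorem 6.** *Assume A1, and let $g$ be the lasso, group lasso or nuclear norm penalty. On $\mathcal A_c$, we have $\nu(S)\ge(\kappa-\tau^2)/2$. If $9\tau\le\sqrt\kappa$, then on $\mathcal A_c$,*
$$\|\hat\beta-\beta_*\|_F\le\frac{8\sigma\tau}{\kappa}.$$

Positivity of $\kappa$ is the usual condition for penalized least squares. For example, $\kappa=\bar\kappa=1$ when $X^\top X=nI_p$.

**Corollary 7.** *Let $g$ be one of these three penalties and assume C1. Let the rows of $E$ be independent ${\rm N}_q(0,\Sigma_*)$ vectors with $\Sigma_*$ positive definite. If $\lambda\ge c\lambda_\alpha$ and $9\tau\le\sqrt\kappa$, then for every $d>1$,*
$$\|\hat\beta-\beta_*\|_F\le\frac{8(1+d)\,\check c\,\|\Sigma_*\|^{1/2}\,\Psi\lambda}{\kappa}$$
*with probability at least $1-\alpha-2e^{-(d-1)^2n/2}$.*

These are the rates of Molstad's Corollary 6, in finite samples and without A5 or A6.

## 4. Discussion

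The curvature needed to analyze the nuclear norm loss comes from comparing two polar factors, those of the errors and of the residuals. Lemma 1 makes this comparison using only the largest singular value of the residual matrix, so the points at which the loss is nondifferentiable need no special treatment.

Two limitations remain. Like the original theory, our results require $q\le n$. Also, although Theorem 4(i) holds for every decomposable norm, we have bounded $\nu(S)$ from below only for the three standard penalties. For other norms, Theorem 2 still shows that the distribution of $\nu(S)$ is free of $\Sigma_*$ under A2.

## Appendix A. Proofs of the Main Theorems

### A.1 Preliminaries

For a given $\Delta$, write $\delta=\|\Delta\|_F$ and $x=\|X\Delta\|_F/\sqrt n$. Let $\hat\Delta=\hat\beta-\beta_*$. All the error bounds are trivial when $\hat\Delta=0$, so we assume $\hat\Delta\neq0$. The following basic inequality then applies to $\hat\Delta$.

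**Lemma 8.** *On $\mathcal A_c$, every $\Delta\ne0$ with $L(\beta_*+\Delta)\le L(\beta_*)$ satisfies $\Delta\in\mathcal C$ and $D(\Delta)\le\tau\delta$.*

### A.2 Proof of Theorems 2 and 4

**Proof of Theorem 2.** On $\mathcal A_c$, Lemma 8 with $\Delta=\hat\Delta$ gives $\phi\delta^2\le D(\hat\Delta)\le\tau\delta$. This is the error bound.

Replacing $E$ by $OE$ replaces $S$ by $OS$. Under A2, $S$ therefore has the same law as $OS$ for an independent Haar orthogonal matrix $O$. Given $S$, right invariance of Haar measure shows that $OS$ is distributed as the first $q$ columns of $O$. This is the uniform law on $V_q(n)$. ∎

**Proof of Theorem 4.** Since $E=S(E^\top E)^{1/2}$, we have $P_SE=0$. Also $\|E-X\Delta\|\le\sqrt n(\sigma+x)$. Lemma 1 with $A=E-X\Delta$ thus gives, for every $\Delta$,
$$\frac1n\|P_S(X\Delta)\|_F^2\le2(\sigma+x)D(\Delta).\tag{2}$$
Take $\Delta=\hat\Delta$. On the event in (i), Lemma 8 and (2) yield
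$$\nu(S)\delta^2\le2(\sigma+\sqrt{\bar\kappa}\,\delta)\tau\delta\le2\sigma\tau\delta+\tfrac12\nu(S)\delta^2,$$
which proves (i).

In (ii), A4 and A6 imply A1 for large $n$. Since $\tau\to0$, A5 gives $4\tau\sqrt{\bar\kappa}<\nu\le\nu(S)$ for all $n$ beyond a nonrandom threshold. Apply (i) and the bound on $\sigma$ that defines $\mathcal B_d$. ∎

### A.3 Proofs of Lemmas

**Proof of Lemma 1.** Let $A=QH$ be a polar decomposition. Since $P_S(SH)=0$ and $H^2\preceq\|A\|H$,
$$\|P_SA\|_F^2\le\|(Q-S)H\|_F^2\le\|A\|\operatorname{tr}\{(Q-S)H(Q-S)^\top\}=2\|A\|\big(\operatorname{tr}H-\langle S,QH\rangle\big).$$
The equality uses $Q^\top Q=S^\top S=I_q$. Finally, $\operatorname{tr}H=\|A\|_*$ and $QH=A$. ∎

**Proof of Lemma 8.** Put $a=g(\Delta_{\mathcal N})$ and $b=g(\Delta_{\mathcal N^\perp})$. The triangle inequality and decomposability give $g(\beta_*+\Delta)\ge g(\beta_*)+b-a$. On $\mathcal A_c$, we have $\langle G,\Delta\rangle\le\lambda(a+b)/c$. Because $\|E\|_*=\langle S,E\rangle$, the hypothesis $L(\beta_*+\Delta)\le L(\beta_*)$ reads
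$$D(\Delta)\le\langle G,\Delta\rangle+\lambda\{g(\beta_*)-g(\beta_*+\Delta)\}.$$
Hence
$$0\le D(\Delta)\le\frac\lambda c\{(c+1)a-(c-1)b\}.$$
It follows that $b\le\check c\,a$ and $D(\Delta)\le\check c\lambda a\le\check c\lambda\Psi\delta=\tau\delta$. ∎

## Appendix B. Proofs of the Additional Results

### B.1 Proof of Proposition 5 and Theorem 6

**Proof of Proposition 5.** (i) Fix $\Delta\in\mathcal C$, which is possible because $\mathcal N\ne\{0\}$. For $h>0$, we have $h\Delta\in\mathcal C$ and $D(h\Delta)\le2h\|X\Delta\|_*/\sqrt n$. Dividing by $h^2\delta^2$ and letting $h\to\infty$ gives $\phi=0$. If $X\Delta=QH$ is a polar decomposition, then $P_Q(X\Delta)=0$, so $\nu=0$.

(ii) The lower bound on $\phi_\rho$ follows from (2). For the error bound, let $\Delta=\min(1,\rho/\|\hat\Delta\|_F)\hat\Delta$. By convexity, $L(\beta_*+\Delta)\le L(\beta_*)$. Lemma 8 then gives $\delta\le\tau/\phi_\rho<\rho$, which forces $\Delta=\hat\Delta$. ∎

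**Proof of Theorem 6.** Work on $\mathcal A_c$ and let $\Delta\in\mathcal C$. Expand $\Delta$ by entries, by rows, or by its singular value decomposition, according to the penalty. In each case,
$$\Delta=\sum_iw_ia_ib_i^\top,\qquad w_i>0,\qquad\sum_iw_i=g(\Delta),\qquad g(a_ib_j^\top)=1\ \text{ for all }i,j.$$
Indeed, all $a_i$ and $b_i$ are unit vectors. For the group lasso the $a_i$ are coordinate vectors, and for the lasso both families consist of signed coordinate vectors.

Let $M=G^\top\Delta=S^\top X\Delta/\sqrt n$. Then
$$\operatorname{tr}(M^2)=\sum_{i,j}w_iw_j\langle G,a_ib_j^\top\rangle\langle G,a_jb_i^\top\rangle\le\tilde g(G)^2g(\Delta)^2\le\tau^2\delta^2.$$
The last step uses $\tilde g(G)\le\lambda/c$, $g(\Delta)\le(1+\check c)\Psi\delta$, and $(1+\check c)/c=2/(c-1)\le\check c$. Since $\|M\|_F\le x$, identity (1) gives
$$\frac1n\|P_S(X\Delta)\|_F^2=x^2-\tfrac12\|M\|_F^2-\tfrac12\operatorname{tr}(M^2)\ge\tfrac12(x^2-\tau^2\delta^2).\tag{3}$$
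This proves the bound on $\nu(S)$.

Now take $\Delta=\hat\Delta$. By (2), (3) and Lemma 8,
$$x^2-\tau^2\delta^2\le4(\sigma+x)\tau\delta.$$
If $9\tau\le\sqrt\kappa$, then $\tau\delta\le x/9$, so $(1-\frac1{81}-\frac49)x^2\le4\sigma\tau\delta$. The factor on the left exceeds $1/2$. Therefore $\kappa\delta^2\le x^2\le8\sigma\tau\delta$. ∎

### B.2 Proof of Corollaries 3 and 7

We use two standard tail bounds, whose proof we include.

**Lemma 9.** *If $z$ is uniform on the unit sphere of $\mathbb R^n$ and $u\ge0$, then*
$$P(\sqrt n\,z_1>u)\le e^{-u^2/2},\qquad P\big(\sqrt n\,\|(z_1,\dots,z_q)\|_2>\sqrt q+u\big)\le e^{-u^2/2}.$$

**Proof.** Write $\gamma\sim{\rm N}_n(0,I_n)$ as $\|\gamma\|_2z$, with independent factors. Jensen's inequality gives $\mathbb E\|\gamma\|_2^{2k}\ge n^k$. Hence $\mathbb Ef(\sqrt n z)\le\mathbb Ef(\gamma)$ for every nonnegative homogeneous polynomial $f$ of degree $2k$. Summing power series, and noting that odd moments of $z_1$ vanish, we obtain
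$$\mathbb Ee^{u\sqrt nz_1}\le e^{u^2/2},\qquad\mathbb Ee^{\theta n(z_1^2+\dots+z_q^2)}\le(1-2\theta)^{-q/2}\quad(0\le\theta<\tfrac12).$$
Markov's inequality gives the first claim. For the second, put $y=\sqrt q+u$ and $1-2\theta=q/y^2$. The probability is then at most
$$\exp\{-(y^2-q)/2+q\log(1+u/\sqrt q)\}\le e^{-u^2/2}.\qquad∎$$

**Proof of Corollary 3.** By Theorem 2, for fixed unit vectors $a\in\mathbb R^n$ and $b\in\mathbb R^q$, the vector $S^\top a$ has the law of $(z_1,\dots,z_q)$ and $a^\top Sb$ has the law of $z_1$. It suffices to show that $P(\tilde g(G)>\lambda_\alpha)\le\alpha$.

For the lasso, $\tilde g(G)$ is the largest absolute entry of $G$. By C1, Lemma 9 and a union bound, it exceeds $u/\sqrt n$ with probability at most $2pq\,e^{-u^2/2}$.

For the group lasso, $\tilde g(G)$ is the largest row norm of $G$. It exceeds $(\sqrt q+u)/\sqrt n$ with probability at most $p\,e^{-u^2/2}$.

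For the nuclear norm, $\tilde g(G)=\|G\|$. The unit spheres of $\mathbb R^p$ and $\mathbb R^q$ have $1/4$-nets of sizes at most $9^p$ and $9^q$ (Vershynin, 2012, Lemma 5.2). Approximating the leading singular vectors shows that $\|G\|\le2\max a^\top Gb$, with the maximum taken over the nets. Each $a^\top Gb$ has the law of $\|Xa\|_2z_1/\sqrt n$. So $\|G\|$ exceeds $2\|X\|u/n$ with probability at most $9^{p+q}e^{-u^2/2}$.

In each case, choose $u$ to make the probability bound equal to $\alpha$. ∎

**Proof of Corollary 7.** Assumptions A1 and A2 hold, and $E=Z\Sigma_*^{1/2}$ where $Z$ has independent standard normal entries. For $u\ge0$,
$$P(\|Z\|>\sqrt n+\sqrt q+u)\le2e^{-u^2/2}$$
(Vershynin, 2012, Corollary 5.35). Taking $u=(d-1)\sqrt n$ gives $\sigma\le(1+d)\|\Sigma_*\|^{1/2}$ outside an event of probability at most $2e^{-(d-1)^2n/2}$. Combine this with Corollary 3 and Theorem 6. ∎

Using Theorem 4(i) in place of Theorem 6, together with $1+d\le2(t+d)$, gives Molstad's Corollary 6 in its original form.
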